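\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\inpr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Tight Dependence on the Rank in Online Inverse Linear Optimization\\ under M-Convex Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a \emph{learner} recommends an action and then observes the choice of an \emph{agent} who maximizes a hidden linear objective. Oki and Sakaue (2026) showed that $O(d\log d)$ wrong recommendations suffice when the action sets are M-convex, for example, the bases of matroids on $d$ items. A wrong basis of a rank-$r$ matroid, however, may contain as many as $r$ wrong items. We ask what the rank costs once errors are charged item by item, and we determine the answer up to constant factors for all $r\le d/2$. For item weights in $[0,1]$, the minimax regret is $\Theta(d\sqrt{\log(r+1)})$. The best previous bound is $O(d\sqrt r)$, which we show to be unimprovable for intersections of two matroids. The minimax total number of wrongly recommended items is $\Theta(d\log d\log(r+1))$, compared with the previous $O(rd\log d)$. One deterministic polynomial-time algorithm attains both rates, and both extend tightly to M-convex sets. The algorithm couples its estimate with correlation matrices whose entropy records progress for every wrong item in a round. When $C$ rounds are corrupted, a variant that does not know $C$ has regret $O(d\sqrt{\log(r+1)}+rC)$ against the optimal actions, which is again tight.
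\end{abstract}

\section{Introduction}\label{sec:intro}
Inverse optimization seeks an objective that explains observed decisions \citep{AO01}. In its online version, due to \citet{BPS17}, an agent with a hidden vector $w^*\in\R^d$ chooses
\[
x_t\in\argmax_{x\in X_t}\inpr{w^*,x},\qquad t=1,\dots,T.
\]
Before seeing $x_t$, a learner recommends $\hat x_t\in X_t$. The \emph{regret} is the total objective value lost by these recommendations.

\citet{G21} obtained a regret bound that is independent of $T$ but exponential in $d$. For M-convex sets $X_t$, which include the base families of matroids, \citet{OS26} proved that a center-of-gravity rule errs in only $O(d\log d)$ rounds. The general problem has since been settled in the Euclidean normalization. With $w^*$ and all actions in the unit ball, \citet{Cai26} achieved regret $O(d)$, \citet{S26a} reached the optimal order $\sqrt d$, and \citet{Gup26} and \citet{Zhou26} attained that order efficiently.

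\begin{table}[tb]
\caption{Bounds for matroids of rank at most $r\le d/2$ with $w^*\in[0,1]^d$. Earlier results are rescaled to this normalization.}\label{tab:bounds}
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
&Reference&Regret&Wrong Items&Note\\
\midrule
Upper&\citet{OS26}&$O(rd\log d)$&$O(rd\log d)$&\\
&\citet{S26a}, \citet{Gup26}&$O(d\sqrt r)$&&Any family of $r$-sets\\
&This work&$O(d\sqrt{\log(r+1)})$&$O(d\log d\log(r+1))$&Theorem~\ref{thm:main}\\
\midrule
Lower&This work&$\Omega(d\sqrt{\log(r+1)})$&$\Omega(d\log d\log(r+1))$&Theorem~\ref{thm:lower}\\
&This work&$\Omega(d\sqrt r)$&&Matroid intersection\\
\bottomrule
\end{tabular}
\end{table}

These statements treat the size of an action as a constant. In combinatorial problems, an action often consists of many items, each with a weight of order one. For bases of $r$ items with weights in $[0,1]$, all of the above bounds grow polynomially in $r$; see Table~\ref{tab:bounds}. A large action gives the learner many chances to err before it receives any feedback, but it also reveals many comparisons between items. It is thus natural to ask whether the extra information pays for the extra errors.

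\subsection{Our Contribution}
We show that, under M-convexity, it pays for all but a logarithmic amount, and we identify that amount. For matroids, our results are as follows.
\begin{itemize}
\item A deterministic polynomial-time algorithm has regret $O(\|w^*\|_2\sqrt{d\log(r+1)})$ and recommends $O(d\log d\log(r+1))$ wrong items in total. It commits to an estimate of $w^*$ before seeing $X_t$, and it needs neither $T$ nor $\|w^*\|_2$.
\item For $w^*\in[0,1]^d$ and an unknown number $C$ of corrupted rounds, a variant has regret $O(d\sqrt{\log(r+1)}+rC)$ against the optimal actions.
\item These bounds are tight for $w^*\in[0,1]^d$, even for randomized learners that see $X_t$ first. For intersections of two partition matroids, regret $\Omega(d\sqrt r)$ is unavoidable.
\end{itemize}
Without a restriction on the rank, the minimax regret is therefore $\Theta(d\sqrt{\log d})$ for matroids and $\Theta(d^{3/2})$ for general $0$--$1$ action sets, and the minimax number of wrong items for matroids is $\Theta(d\log^2d)$. For M-convex sets whose coordinates vary by at most $D$, the upper and lower bounds are both multiplied by $D$.

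The proof first decomposes a wrong recommendation into wrongly ordered pairs that overlap little (Lemma~\ref{lem:decomp}). The main step is a potential that gains from each of these pairs, even when they all convey the same information. We attach correlation matrices $K$ to the estimate $w$ by constraints of the form $K(i,j)\ge\exp(-(w(i)-w(j)))$. The average of two feasible solutions satisfies each constraint with a hyperbolic cosine factor to spare. Since $1/\cosh$ is a characteristic function, dividing by this factor amounts to a random unitary conjugation, which improves the entropy by an amount that adds up over the pairs (Lemma~\ref{lem:dephase}).

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:warm} proves the decomposition and a first bound, and Section~\ref{sec:main} gives the optimal algorithm. Section~\ref{sec:corrupt} treats corruptions, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains.

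\subsection{Related Work}
The closest work is that of \citet{OS26}, from which we take the model and the directed graph of revealed comparisons. They assume that each round costs $O(1)$, so counting wrong rounds suffices for their purpose. The distinction between bounding the value of an action and bounding the value of an item is familiar in combinatorial prediction \citep{ABL11}. Measuring errors by the distance between decisions is also common in offline inverse optimization \citep{ASS18}.

\citet{AMM26} determine the complexity of learning an order from one counterexample per round. Our lower bound on wrong items extends their merge-sort adversary to many disjoint comparisons per round. Matrix regularizers for predicting one pair at a time were used by \citet{HKS12}, who apply quantum entropy to rankings, and by \citet{C14}, who uses a shifted log-determinant. Entropy as a measure of progress along a whole matching appears in the cut-matching game \citep{KKOV07}.

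For general action sets, \citet{S26a} uses matrix weights at geometrically spaced scales, and \citet{Gup26} revoke a metric update after the estimate has moved far enough. Our constraints also live on geometric scales and fade as the estimated gaps grow. \citet{Cai26} and \citet{S26b} give corruption-robust bounds. These methods handle $x_t-\hat x_t$ as one vector and pay for its Euclidean length, which is the source of the factor $\sqrt r$.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
We assume $d\ge4$, write $[d]=\{1,\dots,d\}$, and denote the standard basis vectors by $\e_i$. The \emph{gap} of $w\in\R^d$ on a pair $(i,j)$ is $\Delta_{ij}w=w(i)-w(j)$. Let $\K_{\mathbb C}$ be the set of $d\times d$ Hermitian positive semidefinite matrices with unit diagonal, and let $\K$ consist of its real members. Entries of these matrices have modulus at most one. The identity $I$ and the all-ones matrix $J$ belong to $\K$.

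\subsection{Problem Setting}
In round $t$, the learner chooses $\hat w_t\in\R^d$. A set $X_t$ is then revealed, possibly depending on $\hat w_t$, and any $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat w_t,x}$ is recommended. Finally, the learner observes $x_t$. We study the regret and the \emph{exchange loss},
\[
R_T=\sum_{t=1}^T\inpr{w^*,x_t-\hat x_t}
\qquad\text{and}\qquad
E_T=\frac12\sum_{t=1}^T\|x_t-\hat x_t\|_1 .
\]
For matroids, $E_T$ is the number of recommended items that the agent did not choose.

\begin{assumption}\label{ass}
The learner knows integers $D\ge1$ and $1\le r\le d/2$, and the following hold.
\begin{enumerate}
\item Every $X_t$ is M-convex, and $\|x-y\|_\infty\le D$ and $\|x-y\|_1\le2rD$ for all $x,y\in X_t$.
\item No two components of $w^*$ are equal.
\end{enumerate}
\end{assumption}
Matroids of rank or corank at most $r$ satisfy the first condition with $D=1$. The choice $r=\lfloor d/2\rfloor$ is always valid, because the points of an M-convex set have equal coordinate sums. The second condition is as in \citet{OS26}.

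\subsection{Corrupted Feedback}
A round is \emph{corrupted} if the observed $x_t\in X_t$ is not optimal for $w^*$. When such rounds are allowed, we denote their number by $C$ and measure
\[
R_T^*=\sum_{t=1}^T\Bigl(\max_{x\in X_t}\inpr{w^*,x}-\inpr{w^*,\hat x_t}\Bigr)\ge R_T .
\]
Sections~\ref{sec:warm} and~\ref{sec:main} assume $C=0$.

\subsection{M-Convex Set}
\begin{definition}[\citealp{M03}]\label{def:m}
A non-empty set $X\subseteq\Z^d$ is \emph{M-convex} if, whenever $x,y\in X$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies both $x-\e_i+\e_j\in X$ and $y+\e_i-\e_j\in X$.
\end{definition}
The \emph{arcs} of round $t$ are the pairs $(i,j)$ with $i\ne j$ and $x_t-\e_i+\e_j\in X_t$. In an uncorrupted round, every arc has $\Delta_{ij}w^*>0$.

\paragraph{Example: Disjoint comparisons.}
Let $N$ be a matching on $[d]$ with at most $r$ edges. Let $X(N)$ consist of the non-negative integer vectors that vanish on unmatched items and satisfy $x(i)+x(j)=D$ for all $\{i,j\}\in N$. This set satisfies Assumption~\ref{ass}, and it is a partition matroid if $D=1$. The agent puts all $D$ units on the better end of each edge.

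\section{Warm-up: $O(Dd^2)$ Exchange Loss}\label{sec:warm}
\citet{OS26} observe that a wrong recommendation exposes one arc on which the estimate is wrong. We need the stronger fact that the entire difference $x_t-\hat x_t$ consists of such arcs. For matroids, this is a refinement of the bijective exchange property of \citet{B69}.

\begin{lemma}\label{lem:decomp}
Let $X$ be M-convex, let $x\in X$, and let $y$ maximize $\inpr{w,\cdot}$ over $X$. There is a multiset $M$ of pairs with $x-y=\sum_{(i,j)\in M}(\e_i-\e_j)$ such that every $(i,j)\in M$ satisfies
\[
x(i)>y(i),\qquad x(j)<y(j),\qquad x-\e_i+\e_j\in X,\qquad w(i)\le w(j).
\]
\end{lemma}
\begin{proof}
We use induction on $\|x-y\|_1$, assuming only the following consequence of optimality for $y\in X$:
\begin{equation}\label{eq:local}
w(a)\le w(b)\quad\text{whenever }x(a)>y(a),\ x(b)<y(b),\text{ and }y+\e_a-\e_b\in X.
\end{equation}
Let $y\ne x$. Among the indices with $x(i)>y(i)$, take $i$ with the largest $w(i)$. Definition~\ref{def:m} gives $j$ with $x(j)<y(j)$, $x-\e_i+\e_j\in X$, and $y'=y+\e_i-\e_j\in X$. By \eqref{eq:local}, $w(i)\le w(j)$, so we put $(i,j)$ into $M$. The positive and negative supports of $x-y'$ are contained in those of $x-y$. Hence it remains to prove \eqref{eq:local} for $y'$.

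Suppose that $x(a)>y'(a)$, $x(b)<y'(b)$, and $y''=y'+\e_a-\e_b\in X$. Then $y''-y=\e_i+\e_a-\e_j-\e_b$ with $\{i,a\}\cap\{j,b\}=\emptyset$. Applying Definition~\ref{def:m} to $y$, $y''$, and $b$ gives $c\in\{i,a\}$ with $y+\e_c-\e_b\in X$. The choice of $i$ and \eqref{eq:local} imply $w(a)\le w(c)\le w(b)$.
\end{proof}

Let $M_t$ be the multiset obtained for $(x,y,w)=(x_t,\hat x_t,\hat w_t)$. Sums over $M_t$ count multiplicities. Each index $i$ occurs in exactly $|x_t(i)-\hat x_t(i)|$ pairs, so $E_T=\sum_t|M_t|$. Call a multiset of pairs of distinct indices \emph{admissible} if it has at most $rD$ pairs and each index occurs in at most $D$ of them. Every $M_t$ is admissible.

Let $A_t$ be the set of arcs of the rounds $s<t$ with $x_s\ne\hat x_s$.

\begin{theorem}\label{thm:warm}
If $\Delta_{ij}\hat w_t>0$ for all $t$ and all $(i,j)\in A_t$, then at most $\binom d2$ rounds have $x_t\ne\hat x_t$, and $E_T\le D\binom d2$.
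\end{theorem}
\begin{proof}
Each pair in $M_t$ lies in $A_{t+1}\setminus A_t$ and has multiplicity at most $D$. All arcs agree with $w^*$, so $|A_{T+1}|\le\binom d2$.
\end{proof}

The first conclusion is already in \citet{OS26}, who improve it by tracking the volume of the order polytope of $A_t$. The same accounting does not work for exchanges. Suppose that $A_t$ consists of two disjoint chains of $r$ items each, and that a round reveals that the $k$th item of the first chain beats the $k$th item of the second for every $k$. By the Catalan formula, a $1/(r+1)$ fraction of the volume survives. The log-volume thus falls by only $\ln(r+1)$, although the round may cost $r$ exchanges.

\section{$O(Dd\sqrt{\log(r+1)})$-Regret Algorithm}\label{sec:main}
We replace the volume by a regularizer on correlation matrices. Define
\[
\varphi(s)=s\ln s-(s+r)\ln(s+r)+r\ln r,\qquad S(K)=\tr\varphi(K)-d\,\varphi(1),\qquad \ell=1+\ln(r+1),
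\]
where $0\ln0=0$. The term $s\ln s$ alone would give the negative von Neumann entropy, whose range is $d\ln d$. The next lemma shows that the correction reduces the range to $d\ell$ and keeps enough curvature.

\begin{lemma}\label{lem:entropy}
The function $S$ is convex on $\K_{\mathbb C}$ and takes values in $[0,d\ell]$. For every admissible $M$ and every random matrix $Z\in\K_{\mathbb C}$,
\[
\E S(Z)-S(\E Z)\ge\frac1{3D}\sum_{(i,j)\in M}\E\bigl|Z(i,j)-\E Z(i,j)\bigr|^2 .
\]
\end{lemma}
\begin{proof}
We have $\varphi(0)=0$ and $\varphi'(s)=\ln\frac{s}{s+r}$, so $\varphi$ is convex and non-positive. The eigenvalues of $K\in\K_{\mathbb C}$ have mean one. Hence $0\le S(K)\le-d\varphi(1)$, and $-\varphi(1)=\ln(r+1)+r\ln(1+1/r)\le\ell$.

Let $P(i,j)$ be the total multiplicity of $(i,j)$ and $(j,i)$ in $M$, divided by $D$. The symmetric matrix $P$ has row sums at most one and total sum at most $2r$. For Hermitian $H$, put
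\[
V(H)=\sum_{i,j}P(i,j)|H(i,j)|^2=\frac2D\sum_{(i,j)\in M}|H(i,j)|^2 .
\]
It suffices to show that $S-V/6$ is convex on $\K_{\mathbb C}$, since Jensen's inequality then gives the claim. By continuity, we may work at a positive definite $K\in\K_{\mathbb C}$. Let $\lambda_a$ be its eigenvalues, and let $H_{ab}$ denote the entries of $H$ in an orthonormal eigenbasis. The Daleckii--Krein formula \citep[Section~V.3]{Bh97} states that
\[
h:=\frac{\mathrm d^2}{\mathrm ds^2}\tr\varphi(K+sH)\Big|_{s=0}=\sum_{a,b}c_{ab}|H_{ab}|^2,
\qquad c_{ab}=\frac{\varphi'(\lambda_a)-\varphi'(\lambda_b)}{\lambda_a-\lambda_b}>0,
\]
with $c_{ab}=\varphi''(\lambda_a)$ when $\lambda_a=\lambda_b$. The number $r/c_{ab}$ is the logarithmic mean of $\lambda_a(\lambda_b+r)$ and $\lambda_b(\lambda_a+r)$. Bounding it by the arithmetic mean gives
\[
\frac1{c_{ab}}\le\frac{\lambda_a+\lambda_b}2+\frac{\lambda_a\lambda_b}r .
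\]
Define the Hermitian matrix $Y$ by $Y(i,j)=P(i,j)H(i,j)$, so that $\tr(YH)=V(H)$. The Cauchy--Schwarz inequality in the eigenbasis yields
\[
V(H)^2\le h\sum_{a,b}\frac{|Y_{ab}|^2}{c_{ab}}\le h\Bigl(\tr(YKY)+\frac1r\tr(KYKY)\Bigr).
\]
In the standard basis, $|K(i,j)|\le1$ and Cauchy--Schwarz with weights $P$ give
\[
\tr(YKY)\le\sum_i\Bigl(\sum_j|Y(i,j)|\Bigr)^2\le V(H),\qquad
\tr(KYKY)\le\Bigl(\sum_{i,j}|Y(i,j)|\Bigr)^2\le2rV(H).
\]
Thus $h\ge V(H)/3$, which is the second derivative of $V/6$ in the direction $H$.
\end{proof}

\begin{lemma}\label{lem:dephase}
For $K,K'\in\K$ and $f\in\R^d$, define
\[
\tilde K(i,j)=\frac{K(i,j)+K'(i,j)}{2\cosh(\Delta_{ij}f)} .
\]
Then $\tilde K\in\K$, and every admissible $M$ satisfies
\[
S(K)+S(K')-2S(\tilde K)\ge\frac1{3D}\sum_{(i,j)\in M}K'(i,j)^2\tanh^2(\Delta_{ij}f).
\]
\end{lemma}
\begin{proof}
Let $\xi$ have the hyperbolic secant density $1/(2\cosh(\pi\xi/2))$, for which $\E\exp(\mathrm i\xi s)=1/\cosh s$. Let $U$ be the diagonal unitary matrix with entries $\exp(\mathrm i\xi f(j))$. Let $Z$ be $UKU^*$ or $UK'U^*$ according to an independent fair coin. Then $Z\in\K_{\mathbb C}$ and $\E Z=\tilde K$, so $\tilde K\in\K$. Unitary invariance gives $2\E S(Z)=S(K)+S(K')$. With $\kappa=K(i,j)$ and $\kappa'=K'(i,j)$, the variance of $Z(i,j)$ is
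\[
\frac{\kappa^2+\kappa'^2}2-\frac{(\kappa+\kappa')^2}{4\cosh^2(\Delta_{ij}f)}
\ge\frac{\kappa^2+\kappa'^2}2\tanh^2(\Delta_{ij}f).
\]
Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

We now describe the algorithm. Set
\[
L=\lceil\log_2d\rceil,\qquad\gamma=2^{-L},\qquad\eta=\frac1{400D},\qquad\beta_k=2^{-k}+\frac1L\quad(0\le k<L).
\]
Note that $\gamma\le1/d$ and $\sum_k\beta_k\le3$. A \emph{state} is a tuple $z=(w,K_0,\dots,K_{L-1})\in\R^d\times\K^L$. Let $Q_t$ be the set of states satisfying
\begin{equation}\label{eq:constraints}
\Delta_{ij}w\ge\gamma\quad\text{and}\quad K_k(i,j)\ge\exp(-2^k\Delta_{ij}w)\qquad\text{for all }(i,j)\in A_t\text{ and all }k.
\end{equation}
Thus two compared items must be strongly correlated in $K_k$ if their estimated gap is small on the scale $2^{-k}$. Define
\[
\Psi(z)=\|w\|_2^2+\sum_{k}\beta_kS(K_k),\qquad F_t(z)=\Psi(z)-\eta\sum_{s<t}\inpr{w,x_s-\hat x_s}.
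\]
The set $Q_t$ is closed and convex. It contains $(w,J,\dots,J)$ whenever $w$ is a large multiple of $w^*$. Since $F_t$ is continuous and coercive, Algorithm~\ref{alg:main} is well defined.

\begin{algorithm}[t]
\caption{Entropy-regularized estimates}\label{alg:main}
\begin{algorithmic}[1]
\State Set $A_1=\emptyset$.
\For{$t=1,\dots,T$}
\State Take a minimizer $z_t$ of $F_t$ over $Q_t$, and let $\hat w_t$ be its vector part.
\State Recommend $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat w_t,x}$ and observe $x_t$.
\State If $x_t\ne\hat x_t$, obtain $A_{t+1}$ by adding the arcs of round $t$ to $A_t$; otherwise, set $A_{t+1}=A_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:progress}
Every round of Algorithm~\ref{alg:main} satisfies $F_{t+1}(z_{t+1})\ge F_t(z_t)+\eta|M_t|/L$.
\end{lemma}
\begin{proof}
Write $z=z_t=(w,(K_k)_k)$ and $z'=z_{t+1}=(w',(K'_k)_k)$. Both states lie in $Q_t$. Define $\tilde z$ by taking $\tilde w=(w+w')/2$ and letting $\tilde K_k$ be the matrix of Lemma~\ref{lem:dephase} for $K_k$, $K'_k$, and $f=2^{k-1}(w'-w)$. For a given pair $(i,j)$, abbreviate $a=\Delta_{ij}w$ and $a'=\Delta_{ij}w'$.

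We first check that $\tilde z\in Q_t$. For $(i,j)\in A_t$, we have $\Delta_{ij}\tilde w\ge\gamma$ and
\[
\frac{K_k(i,j)+K'_k(i,j)}2\ge\frac{\exp(-2^ka)+\exp(-2^ka')}2=\exp(-2^k\Delta_{ij}\tilde w)\cosh\bigl(2^{k-1}(a'-a)\bigr).
\]
Dividing by the last factor gives \eqref{eq:constraints} for $\tilde K_k$.

Consequently, $F_t(\tilde z)\ge F_t(z)$. The linear terms cancel in $F_t(z)+F_t(z')-2F_t(\tilde z)$, and hence
\[
F_t(z')-F_t(z)\ge\Psi(z)+\Psi(z')-2\Psi(\tilde z).
\]
The quadratic part of the right-hand side is $\|w'-w\|_2^2/2$. Admissibility gives $\sum_{M_t}(a'-a)^2\le2D\|w'-w\|_2^2$. Together with Lemma~\ref{lem:dephase}, this shows that
\begin{equation}\label{eq:gain}
F_t(z')-F_t(z)\ge\frac1D\sum_{(i,j)\in M_t}\biggl[\frac{(a'-a)^2}4+\sum_k\frac{\beta_k}3K'_k(i,j)^2\tanh^2\bigl(2^{k-1}(a'-a)\bigr)\biggr].
\end{equation}

Fix $(i,j)\in M_t$. Lemma~\ref{lem:decomp} gives $a\le0$ and $(i,j)\in A_{t+1}$. Therefore $a'-a\ge a'\ge\gamma$ and $K'_k(i,j)\ge\exp(-2^ka')$ for all $k$. If $a'\ge1$, the first term in the bracket is at least $(a'+1/L)/8$. Otherwise, some $k\in\{0,\dots,L-1\}$ satisfies $1/2\le2^ka'<1$. For this $k$, we have $\beta_k\ge a'+1/L$, and its term in the bracket is at least
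\[
\frac{\exp(-2)\tanh^2(1/4)}3\,\beta_k\ge\frac{a'+1/L}{400}.
\]
Since $\sum_{M_t}a'=\inpr{w',x_t-\hat x_t}$, we obtain
\[
F_t(z')-F_t(z)\ge\eta\inpr{w',x_t-\hat x_t}+\eta|M_t|/L .
\]
The claim follows from $F_{t+1}(z')=F_t(z')-\eta\inpr{w',x_t-\hat x_t}$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} satisfies, for every $T$,
\[
R_T=O\bigl(D\|w^*\|_2\sqrt{d\log(r+1)}\bigr)\qquad\text{and}\qquad E_T=O\bigl(Dd\log d\log(r+1)\bigr).
\]
In particular, $R_T=O(Dd\sqrt{\log(r+1)})$ for $w^*\in[0,1]^d$.
\end{theorem}
\begin{proof}
Let $\rho(i)=|\{j:w^*(j)\le w^*(i)\}|$. For $\lambda\ge0$, put $u=\lambda w^*+\gamma\rho$ and $z^*=(u,J,\dots,J)$. Every pair with $\Delta_{ij}w^*>0$ satisfies
\begin{equation}\label{eq:comparator}
\Delta_{ij}u\ge\lambda\Delta_{ij}w^*+\gamma .
\end{equation}
Hence $z^*\in Q_{T+1}$, and summing \eqref{eq:comparator} over all the $M_t$ gives $\sum_t\inpr{u,x_t-\hat x_t}\ge\lambda R_T$. Moreover, $\gamma\rho\in[0,1]^d$ and Lemma~\ref{lem:entropy} imply
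\begin{equation}\label{eq:range}
\Psi(z^*)\le2\lambda^2\|w^*\|_2^2+2d+3d\ell\le2\lambda^2\|w^*\|_2^2+5d\ell .
\end{equation}
Summing Lemma~\ref{lem:progress} and using $F_1\ge0$, we get
\begin{equation}\label{eq:final}
\eta E_T/L\le F_{T+1}(z_{T+1})\le F_{T+1}(z^*)\le2\lambda^2\|w^*\|_2^2+5d\ell-\eta\lambda R_T .
\end{equation}
The choice $\lambda=0$ gives $E_T\le2000Dd\ell L$. The choice $\lambda=\sqrt{d\ell}/\|w^*\|_2$ gives $R_T\le2800D\|w^*\|_2\sqrt{d\ell}$.
\end{proof}

\paragraph{Time complexity.}
Each round needs one linear optimization over $X_t$. The state has to be recomputed only after a wrong recommendation. This takes $O(d^2)$ membership queries to $X_t$ and one convex program with $O(d^2\log d)$ variables. Appendix~\ref{app} shows that an approximate solution suffices and can be found deterministically in time polynomial in $d$ and $\log D$.

\section{$O(D(d\sqrt{\log(r+1)}+rC))$-Regret Algorithm under Corruptions}\label{sec:corrupt}
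With corrupted feedback, the constraints \eqref{eq:constraints} may become infeasible. We therefore let the estimate violate an arc at a linear price, and we relax the matrix constraint so that the averaging argument survives.

The learner now computes $M_t$ by following the proof of Lemma~\ref{lem:decomp}, which does not use the optimality of $x_t$. Let $B_t$ be the set of ordered pairs occurring in $M_1,\dots,M_{t-1}$. A state carries two additional variables, $p_{ij}\ge\gamma$ and $q_{ij}\ge0$, for each $(i,j)\in B_t$. In place of \eqref{eq:constraints}, we require, for all these pairs and all $k$,
\begin{equation}\label{eq:soft}
p_{ij}-q_{ij}=\Delta_{ij}w,\qquad K_k(i,j)\ge\exp(-2^kp_{ij})+\exp(-2^kq_{ij})-1 .
\end{equation}
Setting $q_{ij}=0$ recovers \eqref{eq:constraints}. With $\bar\eta=1/(20000D)$, the objective is
\[
\bar F_t(z)=\Psi(z)-\bar\eta\sum_{s<t}\sum_{(i,j)\in M_s}(p_{ij}-4q_{ij}).
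\]
The constraints are always feasible. The minimum is attained because $p_{ij}-4q_{ij}=\Delta_{ij}w-3q_{ij}$ makes $\bar F_t$ coercive. Algorithm~\ref{alg:corrupt} gives the procedure.

\begin{algorithm}[t]
\caption{Entropy-regularized estimates with soft constraints}\label{alg:corrupt}
\begin{algorithmic}[1]
\State Set $B_1=\emptyset$.
\For{$t=1,\dots,T$}
\State Take a minimizer $z_t$ of $\bar F_t$ subject to \eqref{eq:soft}, and let $\hat w_t$ be its vector part.
\State Recommend $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat w_t,x}$ and observe $x_t$.
\State Compute $M_t$ and obtain $B_{t+1}$ by adding its pairs to $B_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:soft}
Every round of Algorithm~\ref{alg:corrupt} satisfies $\bar F_{t+1}(z_{t+1})\ge\bar F_t(z_t)$.
\end{lemma}
\begin{proof}
Let $z=z_t$ and $z'=z_{t+1}$, and keep the notation of Lemma~\ref{lem:progress}. After its new variables are dropped, $z'$ is feasible for round $t$. Define $\tilde z$ by averaging the variables $w$, $p$, and $q$, and by applying Lemma~\ref{lem:dephase} with $f=2^{k-2}(w'-w)$ at scale $k$.

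To check feasibility, fix $(i,j)\in B_t$ and $k$, and omit the subscript $ij$. Put
\[
\alpha_1=\exp(-2^k\tilde p),\quad\alpha_2=\exp(-2^k\tilde q),\quad s_1=2^{k-1}(p'-p),\quad s_2=2^{k-1}(q'-q).
\]
The required lower bound on $\tilde K_k(i,j)$ is $b=\alpha_1+\alpha_2-1$, and $b\le\min\{\alpha_1,\alpha_2\}$. Since $\Delta_{ij}f=(s_1-s_2)/2$, one of $|s_1|$ and $|s_2|$ is at least $|\Delta_{ij}f|$. Thus
\begin{align*}
\frac{K_k(i,j)+K'_k(i,j)}2&\ge b+\alpha_1(\cosh s_1-1)+\alpha_2(\cosh s_2-1)\\
&\ge b+\min\{\alpha_1,\alpha_2\}\bigl(\cosh(\Delta_{ij}f)-1\bigr)\ge b\cosh(\Delta_{ij}f),
\end{align*}
and $\tilde z$ is feasible. The derivation of \eqref{eq:gain} now applies to $\bar F_t$, with $2^{k-2}$ replacing $2^{k-1}$.

It remains to show that the bracket for each $(i,j)\in M_t$ is at least $(p'-4q')/20000$. This is immediate if $p'\le4q'$. Otherwise, $q'<p'/4$ and $a'-a\ge a'=p'-q'>3p'/4$. If $p'\ge1$, the quadratic term is at least $9p'/64$. If $\gamma\le p'<1$, take $k$ with $1/2\le2^kp'<1$. Then $\beta_k\ge p'$ and $K'_k(i,j)\ge\exp(-1)+\exp(-1/4)-1>1/7$. The term for this $k$ is therefore at least $p'\tanh^2(3/32)/147\ge p'/20000$.
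\end{proof}

\begin{theorem}\label{thm:corrupt}
Under Assumption~\ref{ass} and for $w^*\in[0,1]^d$, Algorithm~\ref{alg:corrupt} satisfies
\[
R_T^*=O\bigl(D(d\sqrt{\log(r+1)}+rC)\bigr).
\]
\end{theorem}
\begin{proof}
Take $z^*$ from the proof of Theorem~\ref{thm:main} with $\lambda=\sqrt\ell\ge1$. Extend it to a feasible state by setting $q_{ij}=\max\{0,\gamma-\Delta_{ij}u\}$ and $p_{ij}=\Delta_{ij}u+q_{ij}$. If $\Delta_{ij}w^*>0$, then \eqref{eq:comparator} gives $q_{ij}=0$ and $p_{ij}\ge\lambda\Delta_{ij}w^*$. Pairs with $\Delta_{ij}w^*<0$ occur only in corrupted rounds, hence at most $rDC$ times. They satisfy $q_{ij}\le\gamma+\lambda+\gamma(d-1)\le2\lambda$, so $p_{ij}-4q_{ij}\ge\lambda\Delta_{ij}w^*-8\lambda$. Lemma~\ref{lem:soft} and \eqref{eq:range} give
\[
0\le\bar F_{T+1}(z^*)\le7d\ell-\bar\eta\lambda(R_T-8rDC).
\]
Thus $R_T\le7d\sqrt\ell/\bar\eta+8rDC$. Two actions in the same set differ in value by at most $rD$, so $R_T^*\le R_T+rDC$.
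\end{proof}

\paragraph{Time complexity.}
Computing $M_t$ takes $O(rDd)$ membership queries, and the convex program again has $O(d^2\log d)$ variables. By Appendix~\ref{app}, the update in round $t$ takes time polynomial in $d$, $D$, and $\log t$.

\section{Lower Bounds}\label{sec:lower}
Disjoint comparisons already force all three bounds. The regret construction uses the fact that majority on $h$ bits has total influence $\Theta(\sqrt h)$; see, e.g., \citet{OD14}. In this section, the learner may be randomized and may choose any $\hat x_t\in X_t$ after seeing $X_t$.

\begin{theorem}\label{thm:lower}
Let $D\ge1$, $1\le r\le d/2$, and $T\ge\max\{d\log_2d,C\}$. For every learner and each of the following statements, there is a fixed instance satisfying Assumption~\ref{ass}, with $w^*\in[0,1]^d$, on which the statement holds.
\begin{enumerate}
\item No round is corrupted, and $\E R_T=\Omega(Dd\sqrt{\log(r+1)})$.
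\item No round is corrupted, and $\E E_T=\Omega(Dd\log d\log(r+1))$.
\item At most $C$ rounds are corrupted, and $\E R_T^*=\Omega(D(d\sqrt{\log(r+1)}+rC))$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to give distributions over instances, padded to length $T$ with singleton action sets. We use the sets $X(N)$ from Section~\ref{sec:prelim}. If the better end of an edge of $N$ is a fair coin given the learner's information, the learner puts $D/2$ units on the worse end in expectation. Let $h=\lfloor\log_2(2r)\rfloor$, so that $r+1\le2^h\le2r$.

\emph{Part 1.} Form $\lfloor d/2^h\rfloor$ disjoint blocks, and label the items of each block by $b\in\{0,1\}^h$. Independently for each block, draw $s\in\{0,1\}^h$ uniformly. Give item $b$ the weight
\[
\frac12\,\mathbf 1\Bigl[\sum_kc_k>\frac h2\Bigr]+\frac14\sum_{k=1}^h2^{-k}c_k,\qquad\text{where }c=b\oplus s.
\]
Weights within a block are distinct. Small fixed shifts of the blocks, and fixed weights near one for the unused items, make all weights distinct.

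Each block is used for $h$ rounds. Its $k$th round offers the matching of the $2^{h-1}\le r$ pairs whose labels differ only in bit $k$. The weight is strictly increasing in $c_k$, so the agent chooses the items with $b_k\ne s_k$. The round thus reveals $s_k$ and nothing else. Condition on all randomness other than $s_k$. The learner's action in this round is then fixed, as is the absolute gap of every pair. This gap is at least $1/2$ for $\binom{h-1}{\lfloor h/2\rfloor}=\Omega(2^h/\sqrt h)$ pairs. The round therefore has expected regret $\Omega(D2^h/\sqrt h)$. Summing over rounds and blocks gives $\Omega(Dd\sqrt h)$.

\emph{Part 2.} Let $g=\lfloor\log_2d\rfloor\ge h$, and split $2^g$ items into ordered lists of length two. Stage $s=1,\dots,g-1$ merges the lists of length $2^s$ in pairs. The weights will increase along the final list.

In stage $s$, put $n=2^{\min\{s,h\}}$. To merge two lists, cut them into consecutive segments of length $n$, merge corresponding segments, and concatenate the results. To merge segments $a_1,\dots,a_n$ and $b_1,\dots,b_n$, draw an independent uniform offset $\theta\in\{-n/2,\dots,n/2-1\}$. Place $a_j$ at position $j$ and $b_j$ at position $j+\theta+1/2$. Then $b_j$ beats $a_{j+c}$ if and only if $\theta\ge c$.

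The rounds for these two segments perform a binary search for $\theta$. Each test $\theta\ge c$ has $|c|<n/2$, so we can offer $n/2\le r$ disjoint pairs $\{b_j,a_{j+c}\}$. Later merges preserve relative order, so earlier rounds reveal only earlier offsets and the outcomes of earlier tests. Each of the $\log_2n$ tests is therefore a fair coin and costs $Dn/4$ exchanges in expectation. A stage has $2^g/(2n)$ pairs of segments. Using $\min\{s,h\}\ge sh/g$, we get
\[
\E E_T=\frac{D2^g}8\sum_{s=1}^{g-1}\min\{s,h\}\ge\frac{D2^gh(g-1)}{16}.
\]

\emph{Part 3.} By Part 1, it suffices to force $\Omega(rDC)$. Fix a matching with $r$ edges. Give a random end of each edge a weight above $2/3$, and give the other end a weight below $1/3$. Offer this matching for $C$ rounds and report a fixed action each time. The feedback is independent of $w^*$, so $\E R_T^*\ge rDC/6$.
\end{proof}

The logarithmic dependence on $r$ is lost when a second matroid constraint is imposed.

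\begin{proposition}\label{prop:inter}
Let $1\le r\le d/2$ and $T\ge d$. If each $X_t$ may be the set of common bases of two rank-$r$ partition matroids, then every learner has $\E R_T=\Omega(d\sqrt r)$ on some instance with $w^*\in[0,1]^d$.
\end{proposition}
\begin{proof}
Let $n=\lfloor d/2\rfloor$. Draw $s\in\{\pm1\}^n$ uniformly and set $w^*(2j-1)=(1+s_j)/2$ and $w^*(2j)=(1-s_j)/2$. An arbitrarily small perturbation separates the weights and changes the bounds below by an arbitrarily small amount. For $v\in\{0,\pm1\}^n$, let $x^v$ select item $2j-1$ if $v_j=1$ and item $2j$ if $v_j=-1$. In each round, draw $v$ uniformly among the vectors with $r$ non-zero entries, and offer $\{x^v,x^{-v}\}$. These two disjoint $r$-sets are the perfect matchings of a cycle with $2r$ edges, and hence the common bases of two partition matroids. Their values are $(r\pm\inpr{v,s})/2$.

Let $t\le\lceil n/16\rceil$, and let $m$ be the conditional mean of $s$ before round $t$. Each round reveals at most one bit about $s$, and the coordinates of $s$ are independent. Pinsker's inequality thus gives $\E\|m\|_2^2\le2(t-1)\ln2\le n/9$. The learner's expected value exceeds $r/2$ by at most
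\[
\tfrac12\E|\inpr{v,m}|\le\tfrac12\sqrt{(r/n)\,\E\|m\|_2^2}\le\tfrac16\sqrt r .
\]
The agent's expected value exceeds $r/2$ by $\frac12\E|\inpr{v,s}|\ge\frac12\sqrt{r/3}$, by H\"older's inequality with $\E\inpr{v,s}^2=r$ and $\E\inpr{v,s}^4\le3r^2$. Each of these $\Omega(d)$ rounds therefore has expected regret at least $\sqrt r/9$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}
We have determined how the size of M-convex actions affects online inverse linear optimization. Relative to rank one, rank $r$ multiplies the minimax regret by $\Theta(\sqrt{\log(r+1)})$ and the minimax number of wrong items by $\Theta(\log(r+1))$. For general families of $r$-sets, the factor in the regret is $\Theta(\sqrt r)$. M-convexity thus retains a polynomial advantage over the optimal bounds for general action sets.

Several questions remain. Our constants are large and our updates solve convex programs over matrices, so a combinatorial rule with the same guarantees would be useful. We do not know whether the center of gravity is such a rule; the example in Section~\ref{sec:warm} only obstructs the volume analysis. Finally, Theorem~\ref{thm:corrupt} concerns regret alone, and we have not determined the optimal exchange loss under corruptions.

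\appendix
\section{Approximate Minimization}\label{app}
\paragraph{Effect of errors.}
Suppose that Algorithm~\ref{alg:main} uses feasible states whose values are within $\varepsilon=1/d^2$ of the minimum, and keeps its state after a correct recommendation. Theorem~\ref{thm:warm} still applies, so there are at most $\binom d2$ updates. Lemma~\ref{lem:progress} uses optimality only through $F_t(\tilde z)\ge F_t(z)$, so each update loses at most $2\varepsilon$. The comparison with $z^*$ loses another $\varepsilon$. The right-hand side of \eqref{eq:final} thus grows by at most two.

\paragraph{Solving the program.}
Use $w$ and the entries above the diagonals as coordinates. A topological order of $A_t$ gives $w^\circ\in[d]^d$ with gap at least one on every arc. Put $K_k^\circ=\frac34J+\frac14I$ for all $k$. Then $Q_t$ contains the ball of radius $1/10$ around the resulting state $z^\circ$. By Theorem~\ref{thm:warm}, the linear part of $F_t$ has norm at most $d^2$. Comparison with $z^\circ$ shows that all minimizers lie in a ball of radius polynomial in $d$, on which $F_t$ is polynomially bounded.

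The constraints and $F_t$ can be evaluated to any precision in polynomial time. The truncated epigraph of $F_t$ is therefore a convex body with a weak membership oracle and known inner and outer balls. Weak linear optimization over such a body takes deterministic polynomial time \citep[Section~4.3]{GLS88}. Moving the output slightly toward the center of the inner ball makes it exactly feasible.

\paragraph{The corrupted case.}
For Algorithm~\ref{alg:corrupt}, use accuracy $1/t^2$ in round $t$, so that the total error is $O(1)$. After eliminating $p$, the state with $w=0$, $q_{ij}=1$, and $K_k=I$ is the center of a feasible ball of constant radius. The minimizers have norm polynomial in $d$, $D$, and $t$, and the same method applies.

\end{document}
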